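\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An optimal hybrid method for equilibrium problems and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, how many convex programs and how many mapping evaluations are needed to approximate a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem. The two problems may have different tolerances, and the usual Lipschitz-type condition is relaxed to a H\"older-type condition with any exponent in $(0,1]$. Both counts are attained simultaneously by a hybrid method that projects onto two half-spaces and converges strongly to the common solution nearest to the starting point. The matching lower bounds hold for all randomized methods.
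\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem (EP) of a bifunction $f:C\times C\to\mathbb R$ asks for a point $x^*\in C$ with
\begin{equation}\label{EP}
f(x^*,y)\ge0\quad\text{for all }y\in C.
\end{equation}
We write $EP(f,C)$ for the set of these points. The model covers optimization, saddle point and Nash equilibrium problems \cite{BO}, and for $f(x,y)=\ip{A(x)}{y-x}$ it is the variational inequality of an operator $A:C\to H$. Given a nonexpansive mapping $S:C\to C$ with fixed point set $F(S)$, we look for a point of
\[
\Omega:=EP(f,C)\cap F(S).
\]

Early methods for this problem use the resolvent of $f$, so that each step is itself an EP \cite{CH,TT}. Extragradient methods replace the resolvent by two strongly convex programs \cite{Anh,QMN}. Building on Malitsky and Semenov \cite{MS}, Hieu \cite{Hieu} showed that one program is enough. His scheme is
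\begin{equation}\label{old}
\begin{cases}
y_{n+1}=\argmin_{y\in C}\{\lambda f(y_n,y)+\frac12\|y-x_n\|^2\},\\
z_{n+1}=\alpha_ny_{n+1}+(1-\alpha_n)Sy_{n+1},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases}
\end{equation}
with suitable half-spaces $C_n,Q_n$. He proved that $x_n\to P_\Omega(x_0)$ when $f$ is monotone, weakly continuous, convex and subdifferentiable in its second argument, and of Lipschitz type with constants $c_1,c_2$, and $\lambda<1/(2(c_1+c_2))$. Later papers treat quasi-nonexpansive mappings \cite{Hieu19}, other one-program schemes and unknown constants \cite{HSM,Vinh}, and bifunctions that are not jointly weakly continuous \cite{DTTC}. They do not determine how much work an approximate common solution requires.

For a single operator this question is well understood. Halpern's iteration has fixed point residual $O(1/N)$ \cite{Lieder}, which is optimal \cite{PR}. Anchored methods have the same rate for monotone Lipschitz operators \cite{CZ,YR}, and such rates can be combined with strong convergence \cite{BC,ZZZ}. For $\nu$-H\"older operators the gap function decreases like $N^{-(1+\nu)/2}$ \cite{Nem}. We shall see that these rates do not survive when both problems have to be solved at once.

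We assume the H\"older-type condition (A2) below, with exponent $\nu\in(0,1]$ and $c=c_1+c_2$. The case $\nu=1$ is the Lipschitz-type condition. Let $R$ bound the initial distance to $\Omega$, and let $\eps$ and $\delta$ be the tolerances for the equilibrium residual and the fixed point residual. Put
\begin{equation}\label{counts}
\hat\eps=\Big(\frac\eps c\Big)^{1/\nu},\qquad \eta=\max\{\hat\eps,\delta\},\qquad
N_f=\Big(\frac{cR^{1+\nu}}{\eps\,\eta}\Big)^{\frac2{1+\nu}},\qquad N_S=\frac{R^2}{\delta\,\eta}.
\end{equation}
Our method keeps the first and last lines of \eqref{old}. Between them it may spend a prescribed amount of work on $f$ or on $S$ in order to find a deeper cut $C_n$. We prove the following.
\begin{itemize}
\item The method converges strongly to $P_\Omega(x_0)$ for every $\nu\in(0,1]$, without weak continuity or subdifferentiability of $f$. One program per iteration suffices for this.
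\item It meets both tolerances with $O(N_f)$ programs and $O(N_S)$ evaluations of $S$ (Theorem \ref{main}).
\item Neither count can be reduced by more than a constant factor, even by a randomized method that has free access to the other problem (Theorem \ref{lower}).
\end{itemize}
For instance, in the setting of \cite{Hieu} with $c=R=1$ and $\eps\le\delta$, the exact orders are $1/(\eps\delta)$ programs and $1/\delta^2$ evaluations. The last two statements are the main contribution. We know of no earlier result of this kind, even for Lipschitz variational inequalities.

Several tools are borrowed. The outer projection is Haugazeau's \cite{Hau}. The inner procedure combines the averaging of golden ratio algorithms \cite{Mal,Vinh} with a moving anchor, as in recursive regularization \cite{AZ,LOZ} and dual anchoring \cite{YKSR}. Treating a H\"older bound as an inexact quadratic bound goes back to \cite{DGN}, and counting two oracles separately is in the spirit of gradient sliding \cite{Lan}. The lower bounds use the hidden directions and staggered maxima of Nemirovski and Yudin \cite{NY}.

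Section \ref{pre} collects the assumptions and auxiliary facts. Section \ref{conv} states and analyzes the method. Section \ref{examples} gives the two examples that prove its optimality.

\section{Preliminaries}\label{pre}
We assume that $\|Sx-Sy\|\le\|x-y\|$ on $C$, that $\Omega\ne\emptyset$, and that the following hold for all $x,y,z\in C$:
\begin{itemize}
\item[(A1)] $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
\item[(A2)] $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^{1+\nu}-c_2\|y-z\|^{1+\nu}$, where $c_1,c_2>0$ and $\nu\in(0,1]$ are fixed;
\item[(A3)] $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
\end{itemize}
The hypotheses of \cite[Theorem 1]{Hieu} imply these with $\nu=1$. They also hold for $f(x,y)=\ip{A(x)}{y-x}$ if $A$ is monotone and $\|A(x)-A(y)\|\le c\|x-y\|^\nu$. Indeed, $f(x,z)-f(x,y)-f(y,z)=\ip{A(x)-A(y)}{z-y}$, so Young's inequality gives (A2) with $c_1=c\nu/(1+\nu)$ and $c_2=c/(1+\nu)$.

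We set $c=c_1+c_2$, $a=2c_1/(3c)$ and $b=2c_2/(3c)$, so that $a+b=2/3$. The notation $X\lesssim Y$ means $X\le KY$ with a constant $K$ that depends only on $\nu$. For $y,y^+\in C$ let
\[
\partial_2f(y,y^+)=\{\xi\in H: f(y,z)\ge f(y,y^+)+\ip{\xi}{z-y^+}\ \text{for all }z\in C\}.
\]
The next facts are standard; see \cite{BCbook}.

\begin{lemma}\label{standard}
\begin{itemize}
\item[i.] $F(S)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup p$ and $z_n-Sz_n\to0$, then $p\in F(S)$.
\item[ii.] Let $Q$ be closed and convex and $p\in Q$. Then $p=P_Q(x)$ if and only if $\ip{x-p}{z-p}\le0$ for all $z\in Q$.
\item[iii.] For $x\in H$, $y\in C$ and $\lambda>0$, the function $\lambda f(y,\cdot)+\frac12\|\cdot-x\|^2$ has a unique minimizer $y^+$ on $C$, and $(x-y^+)/\lambda\in\partial_2f(y,y^+)$.
\end{itemize}
\end{lemma}
By a \emph{program} we always mean a minimization problem as in part iii.

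\begin{definition}
For $x\in C$ and $\mu>0$, the equilibrium residual is
\[
r_\mu(x)=\frac1\mu\Big\|x-\argmin_{z\in C}\big\{\mu f(x,z)+\tfrac12\|z-x\|^2\big\}\Big\|.
\]
We call $x$ an $(\eps,\delta)$-solution if $r_{\mu_\eps}(x)\le\eps$ and $\|x-Sx\|\le\delta$, where $\mu_\eps=2\hat\eps^{\,1-\nu}/(3c)$.
\end{definition}
The residual vanishes exactly on $EP(f,C)$. By Lemma \ref{basic}.iii below, an $(\eps,\delta)$-solution has $r_\mu(x)\le\eps$ for all $\mu\ge\mu_\eps$. For a variational inequality on $C=H$ we have $r_\mu(x)=\|A(x)\|$ for every $\mu$.

\begin{definition}
A pair $(\lambda,\theta)$ with $\lambda>0$ and $\theta\ge0$ is admissible if
\[
\lambda c\,t^{1+\nu}\le\tfrac23t^2+\theta^2\quad\text{for all }t\ge0.
\]
\end{definition}
The pair $(2\theta^{1-\nu}/(3c),\theta)$ is admissible for every $\theta>0$. If $\nu=1$, then $(\lambda,0)$ is admissible for $\lambda\le2/(3c)$. If $(\lambda,\theta)$ is admissible, then so is $(\tau^{1-\nu}\lambda,\tau\theta)$ for every $\tau>0$, as one sees on replacing $t$ by $t/\tau$.

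\begin{lemma}\label{basic}
Let $(\mu,\theta)$ be admissible and $\xi\in\partial_2f(y,y^+)$.
\begin{itemize}
\item[i.] For all $z\in C$,
\begin{equation}\label{three}
\mu f(y^+,z)\ge\mu\ip{\xi}{z-y^+}-a\|y-y^+\|^2-b\|z-y^+\|^2-\theta^2.
\end{equation}
\item[ii.] $EP(f,C)=\{p\in C:f(z,p)\le0\text{ for all }z\in C\}$. In particular, this set is closed and convex, and each of its points $p$ satisfies $f(y,y^+)+\ip{\xi}{p-y^+}\le0$.
\item[iii.] If $0<\lambda'\le\lambda$, then $r_\lambda(x)\le r_{\lambda'}(x)$ for all $x\in C$.
\item[iv.] For all $x\in C$ we have $\mu\,r_\mu(x)\lesssim\mu\|\xi\|+\|y-y^+\|+\|x-y^+\|+\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
i. Apply (A2) to $(y,y^+,z)$, multiply by $\mu$, and use admissibility and the definition of $\partial_2f$.

ii. The inclusion ``$\subset$'' follows from (A1). Conversely, let $f(\cdot,p)\le0$ on $C$, let $z\in C$, and put $z_t=p+t(z-p)$ with $0<t\le1$. Convexity and (A2) for $(p,z_t,p)$ give
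\[
tf(p,z)\ge f(p,z_t)\ge-ct^{1+\nu}\|z-p\|^{1+\nu}.
\]
Divide by $t$ and let $t\to0$. The remaining statements follow from (A3) and from $f(y,p)\le0$.

iii. Write the two minimizers as $x-\lambda g$ and $x-\lambda'g'$. Monotonicity of $\partial_2f(x,\cdot)$ gives $\ip{g-g'}{\lambda g-\lambda'g'}\le0$. Hence $(\|g\|-\|g'\|)(\lambda\|g\|-\lambda'\|g'\|)\le0$, which excludes $\|g\|>\|g'\|$.

iv. Let $B$ be the sum on the right, let $x^+$ be the minimizer defining $r_\mu(x)$, and let $t=\|x-x^+\|$. Then $\|x^+-y^+\|\le t+B$. Inequality \eqref{three} at $z=y^++\frac14(x^+-y^+)$, together with convexity, gives
\[
\mu f(y^+,x^+)\ge-B(t+B)-4B^2-\tfrac b4(t+B)^2.
\]
The same inequality for $(x-x^+)/\mu\in\partial_2f(x,x^+)$, at $z=y^+$, gives
\[
\mu f(x^+,y^+)\ge t^2-tB-at^2-b(t+B)^2-B^2.
\]
Add these and use (A1). Since $1-a-\frac54b\ge\frac16$, we get $t^2/6\le4tB+7B^2$, and so $t\lesssim B$.
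\end{proof}

The last lemma is the estimate behind the known rate of Halpern's iteration \cite{Lieder,PR}. We recall its proof.

\begin{lemma}\label{halpern}
Let $t_0\in C$ and $t_{j+1}=(t_0+(j+1)St_j)/(j+2)$. Then $l\|t_l-St_l\|\le2\|t_l-t_0\|$ for all $l\ge0$, and $\|t_l-p\|\le\|t_0-p\|$ for all $p\in F(S)$.
\end{lemma}
\begin{proof}
The second inequality follows by induction. For the first, put $g_j=t_j-St_j$. Nonexpansiveness gives $\|g_{j+1}-g_j\|^2\le2\ip{g_{j+1}-g_j}{t_{j+1}-t_j}$. Multiply by $(j+1)(j+2)$ and substitute
\[
(j+1)(t_{j+1}-t_j)=t_0-t_{j+1}-(j+1)g_j,\qquad (j+2)(t_{j+1}-t_j)=t_0-t_j-(j+1)g_j
\]
in the products with $g_{j+1}$ and $g_j$, respectively. The result is $V_{j+1}\le V_j$, where
\[
V_j=j(j+1)\|g_j\|^2-2(j+1)\ip{g_j}{t_0-t_j}.
\]
Thus $V_l\le V_0=0$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Convergence analysis}\label{conv}
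We first describe the procedure that deepens the cut for $f$. Its length is governed by a real number $M\ge1$.

\begin{procedure}\label{proc}
\textbf{Input.} $x\in H$, $y\in C$, $\lambda>0$, $M\ge1$, and the minimizer $y^+$ of Lemma \ref{standard}.iii.

\noindent\textbf{Schedule.} Starting from $T_0=100M\lambda$, define
\[
\tau_k=\max\{T_k/T_0,\,M^{-1/(2\nu)}\},\qquad s_k=\lambda\tau_k^{1-\nu},\qquad\beta_k=s_k/T_k,\qquad T_{k+1}=T_k-s_k,
\]
up to the first index $k=m$ with $\beta_m\ge1/100$.

\noindent\textbf{Steps.} Set $p_0=y$, $p_1=h_0=y^+$ and $v_0=x$. For $k=1,\dots,m$ compute
\begin{gather}
v_k=\tfrac23v_{k-1}+\tfrac13p_k,\qquad h_k=(1-\beta_{k-1})h_{k-1}+\beta_{k-1}p_k,\label{avg}\\
p_{k+1}=\argmin_{z\in C}\big\{s_kf(p_k,z)+\tfrac12\|z-v_k\|^2+12\beta_k\|z-h_k\|^2\big\}.\label{inner}
\end{gather}
\textbf{Output.} The point $w=p_{m+1}$ and the set $L=\{z\in H:\sum_{k=1}^ms_k\ell_k(z)\le0\}$, where
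\[
\xi_k=\frac{v_k-p_{k+1}}{s_k}+\frac{24(h_k-p_{k+1})}{T_k},\qquad \ell_k(z)=f(p_k,p_{k+1})+\ip{\xi_k}{z-p_{k+1}}.
\]
\end{procedure}

\begin{algorithm}\label{alg}
\textbf{Initialization.} Take $x_0\in H$ and $y_0\in C$. Choose
\begin{itemize}
\item[a.] admissible pairs $(\lambda_n,\theta_n)$ with $\frac9{10}\lambda_n\le\lambda_{n+1}\le\lambda_n$;
\item[b.] real numbers $M_n\ge1$ and integers $l_n\ge1$.
\end{itemize}
For $n=0,1,\dots$ perform the following steps.

\noindent\textbf{Step 1.} Compute $y_{n+1}=\argmin_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-x_n\|^2\}$.

\noindent\textbf{Step 2.} Run Procedure \ref{proc} with $(x,y,\lambda,M,y^+)=(x_n,y_n,\lambda_n,M_n,y_{n+1})$, and call its output $w_{n+1}$ and $C_n^1$. Let $z_{n+1}$ be the point $t_{l_n}$ of Lemma \ref{halpern} for $t_0=y_{n+1}$. Put
\begin{align*}
C_n^2&=\{z\in H:\lambda_nf(y_n,y_{n+1})+\ip{x_n-y_{n+1}}{z-y_{n+1}}\le0\},\\
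C_n^3&=\{z\in H:\|z_{n+1}-z\|\le\|y_{n+1}-z\|\}.
\end{align*}
\textbf{Step 3.} Among $C_n^1,C_n^2,C_n^3$, let $C_n$ be a set farthest from $x_n$. Compute
\[
x_{n+1}=P_{C_n\cap Q_n}(x_0),\qquad Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\}.
\]
\end{algorithm}

\begin{remark}\label{rem}
Each set in Step 3 is defined by one affine inequality, so that step is explicit. The numbers $\theta_n$ enter only the analysis. Completing the square shows that \eqref{inner} is a single program and that $\xi_k\in\partial_2f(p_k,p_{k+1})$. This inclusion also holds for $k=0$, because $h_0=p_1$. By Lemma \ref{basic}.ii, $EP(f,C)\subset L$. If $M=1$, then $m=0$, $w=y^+$ and $L=H$. Hence for $M_n=l_n=1$ an iteration costs one program and one evaluation of $S$, as in \eqref{old}.
\end{remark}

The next three lemmas concern one run of Procedure \ref{proc}. We fix $\theta$ such that $(\lambda,\theta)$ is admissible, and write $\mu=\lambda M^{-(1-\nu)/(2\nu)}$.

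\begin{lemma}\label{schedule}
For $0\le k<m$,
\begin{equation}\label{sch}
1-\beta_k\le\frac{s_{k+1}}{s_k}\le1,\qquad \frac1{\beta_k}-1\le\frac1{\beta_{k+1}}\le\frac1{\beta_k}-\nu.
\end{equation}
Moreover $m\le100M/\nu$, $\beta_m\le1/99$, $\tau_m=M^{-1/(2\nu)}$, $s_m=\mu$, and
\begin{equation}\label{errsum}
\sum_{k=1}^m\frac{\tau_k^2}{T_k^2}\lesssim\frac1{M\lambda^2}.
\end{equation}
\end{lemma}
\begin{proof}
For $k<m$ we have $T_{k+1}=(1-\beta_k)T_k>0$. Hence $(1-\beta_k)\tau_k\le\tau_{k+1}\le\tau_k$ and $(1-\beta_k)^{1-\nu}\le s_{k+1}/s_k\le1$. It follows that
\[
(1-\beta_k)/\beta_k\le1/\beta_{k+1}\le(1-\beta_k)^\nu/\beta_k.
\]
Since $(1-\beta_k)^\nu\le1-\nu\beta_k$, this proves \eqref{sch}. The bounds on $m$ and $\beta_m$ follow, because $1/\beta_0=100M$.

If $\tau_m>M^{-1/(2\nu)}$, then $\tau_m=T_m/T_0$ and $1/\beta_m=100M\tau_m^\nu>100$, contrary to the choice of $m$. This identifies $\tau_m$ and $s_m$.

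In \eqref{errsum}, the indices with $\tau_k=T_k/T_0$ contribute at most $m/T_0^2\lesssim1/(M\lambda^2)$. For any other index, $\tau_k=\dots=\tau_m$, so $T_k=T_m+(m-k)\mu\ge(m-k+1)\mu$. These indices contribute at most $2\tau_m^2/\mu^2=2/(M\lambda^2)$.
\end{proof}

Define $v_{m+1}$ and $h_{m+1}$ by \eqref{avg}, and put
\[
E_k(z)=\tfrac32\|v_k-z\|^2+a\|p_k-p_{k-1}\|^2,\qquad
D_k=\tfrac1{16}\big(\|v_k-p_{k+1}\|^2+\|p_{k+1}-p_k\|^2\big).
\]

\begin{lemma}\label{onestep}
For $1\le k\le m$ and all $z\in H$,
\begin{equation}\label{step}
\begin{aligned}
s_k\ell_k(z)+\tau_k^2\theta^2\ge{}&E_{k+1}(z)-E_k(z)+D_k\\
&+12\beta_k\big(\|h_k-p_k\|^2+\|p_{k+1}-z\|^2-\|h_k-z\|^2\big).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The pair $(s_k,\tau_k\theta)$ is admissible. So \eqref{three}, applied to $\xi_{k-1}$ at the point $p_{k+1}$, gives
\begin{equation}\label{pre-step}
\begin{aligned}
s_k\ell_k(z)+\tau_k^2\theta^2\ge{}&\ip{s_k\xi_{k-1}}{p_{k+1}-p_k}+\ip{s_k\xi_k}{z-p_{k+1}}\\
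&-a\|p_k-p_{k-1}\|^2-b\|p_{k+1}-p_k\|^2.
\end{aligned}
\end{equation}
Let $q=s_k/s_{k-1}$, which lies in $[0.99,1]$ by \eqref{sch}. By \eqref{avg},
\[
s_k\xi_{k-1}=\tfrac32q(v_k-p_k)+24\beta_k(h_k-p_k),\qquad s_k\xi_k=(v_k-p_{k+1})+24\beta_k(h_k-p_{k+1}).
\]
The two inner products in \eqref{pre-step} therefore split into four, which we expand:
\begin{align*}
\tfrac32q\ip{v_k-p_k}{p_{k+1}-p_k}&=\tfrac34q\big(\|v_k-p_k\|^2+\|p_{k+1}-p_k\|^2-\|v_k-p_{k+1}\|^2\big),\\
\ip{v_k-p_{k+1}}{z-p_{k+1}}&=\tfrac32\big(\|v_{k+1}-z\|^2-\|v_k-z\|^2\big)+\tfrac56\|v_k-p_{k+1}\|^2,\\
2\ip{h_k-p_k}{p_{k+1}-p_k}&=\|h_k-p_k\|^2+\|p_{k+1}-p_k\|^2-\|h_k-p_{k+1}\|^2,\\
2\ip{h_k-p_{k+1}}{z-p_{k+1}}&=\|h_k-p_{k+1}\|^2+\|p_{k+1}-z\|^2-\|h_k-z\|^2.
\end{align*}
Insert these in \eqref{pre-step}, the last two with the factor $12\beta_k$. Since $\frac56-\frac34q\ge\frac1{16}$ and $\frac34q-a-b\ge\frac1{16}$, we obtain \eqref{step}.
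\end{proof}

The next lemma is the core of the analysis. Unless the cut $L$ is deep, the output $w$ stays near $x$ and its residual is smaller by the factor $M$. The distance from $x$ to the solution set does not appear.

\begin{lemma}\label{key}
Let $\Gamma=\dist(x,L)+\|x-y^+\|+\|y-y^+\|+\sqrt M\,\theta$. Then
\[
\|w-x\|\lesssim\Gamma\qquad\text{and}\qquad M\lambda\,r_\mu(w)\lesssim\Gamma.
\]
\end{lemma}
\begin{proof}
If $m=0$, then $M=1$ and $w=y^+$, and Lemma \ref{basic}.iv applies directly. Let $m\ge1$. We sum \eqref{step} twice, with different weights.

\emph{First summation.} Take $z=P_L(x)$. By convexity of $\|\cdot\|^2$,
\[
\beta_k\big(\|p_{k+1}-z\|^2-\|h_k-z\|^2\big)\ge\|h_{k+1}-z\|^2-\|h_k-z\|^2.
\]
Add \eqref{step} over $k$, and use $z\in L$, $\tau_k\le1$, $h_1=y^+$ and $v_1=\frac23x+\frac13y^+$. This gives
\[
E_{m+1}(z)+D_m+12\|h_{m+1}-z\|^2\le E_1(z)+12\|h_1-z\|^2+m\theta^2\lesssim\Gamma^2.
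\]
Since $w-v_{m+1}=\frac23(w-v_m)$ and $h_m=(h_{m+1}-\beta_mw)/(1-\beta_m)$, we conclude that
\begin{equation}\label{local}
\|w-x\|+\|h_m-x\|\lesssim\Gamma.
\end{equation}

\emph{A comparison point.} Define
\[
\omega_k=\frac1{T_k}-\frac1{T_{k-1}},\qquad \bar p=\frac{\sum_{k=1}^m\omega_kp_k}{\sum_{k=1}^m\omega_k}\in C,\qquad g_k=\sum_{j=1}^k\omega_j(p_j-\bar p).
\]
Then $g_0=g_m=0$. From \eqref{avg} we have $h_k/T_k=h_{k-1}/T_{k-1}+\omega_kp_k$, and hence
\begin{equation}\label{anchor}
\frac{h_k-\bar p}{T_k}=\frac{h_0-\bar p}{T_0}+g_k.
\end{equation}
For $k=m$ this reads $h_m-h_0=(1-T_m/T_0)(\bar p-h_0)$. By \eqref{sch}, $1-T_m/T_0\ge\beta_{m-1}\ge1/101$. So \eqref{local} yields
\begin{equation}\label{pbar}
\|\bar p-h_0\|\lesssim\Gamma,\qquad E_1(\bar p)\lesssim\Gamma^2.
\end{equation}
The point $\bar p$ has two further properties. First, $\ell_k(\bar p)\le f(p_k,\bar p)$, so convexity and (A1) give
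\begin{equation}\label{mono}
\sum_{k=1}^m\omega_k\ell_k(\bar p)\le\Big(\sum_{j=1}^m\omega_j\Big)^{-1}\sum_{j,k=1}^m\omega_j\omega_kf(p_k,p_j)\le0.
\end{equation}
Second, by \eqref{anchor} and $g_0=g_m=0$,
\begin{equation}\label{sign}
\begin{aligned}
\sum_{k=1}^m\frac{\omega_k}{T_k}\big(\|h_k-p_k\|^2-\|h_k-\bar p\|^2\big)
&=\sum_{k=1}^m\frac{\omega_k}{T_k}\|p_k-\bar p\|^2-2\sum_{k=1}^m\ip{g_k}{g_k-g_{k-1}}\\
&=\sum_{k=1}^m\omega_k\Big(\frac1{T_k}-\omega_k\Big)\|p_k-\bar p\|^2\ge0.
\end{aligned}
\end{equation}

\emph{Second summation.} Put $\pi_k=\omega_k/s_k$ and $W_k=D_k+12\beta_k\|p_{k+1}-\bar p\|^2$. Multiply \eqref{step} at $z=\bar p$ by $\pi_k$ and add. Since $\pi_k\beta_k=\omega_k/T_k$, inequalities \eqref{mono} and \eqref{sign} give
\begin{equation}\label{weighted}
\sum_{k=1}^m\pi_k\big(E_{k+1}(\bar p)-E_k(\bar p)+W_k\big)\le\theta^2\sum_{k=1}^m\pi_k\tau_k^2.
\end{equation}
We have $\pi_k=s_{k-1}/(s_kT_kT_{k-1})$, so \eqref{sch} implies $1/(T_kT_{k-1})\le\pi_k\le1/T_k^2$.

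Let $1\le k<m$. Then $\beta_{k-1}\le\beta_k<1/100$, and therefore
\[
\pi_{k+1}/\pi_k\le(1-\beta_k)^{-3}\le1+4\beta_k.
\]
Moreover $v_{k+1}-p_{k+1}=\frac23(v_k-p_{k+1})$, which gives
\[
4\beta_kE_{k+1}(\bar p)\le4\beta_k\big(3\|p_{k+1}-\bar p\|^2+\tfrac43\|v_k-p_{k+1}\|^2+\tfrac23\|p_{k+1}-p_k\|^2\big)\le W_k.
\]
Thus $\pi_k(E_{k+1}(\bar p)+W_k)\ge\pi_{k+1}E_{k+1}(\bar p)$, and \eqref{weighted} telescopes. With \eqref{pbar} and \eqref{errsum} we get
\[
\pi_mW_m\le\pi_1E_1(\bar p)+\theta^2\sum_{k=1}^m\frac{\tau_k^2}{T_k^2}\lesssim\frac{\Gamma^2}{M^2\lambda^2}.
\]
Since $99\mu\le T_m\le100\mu$ and $T_{m-1}\le T_m/0.99$, we have $\mu^{-2}\lesssim\pi_m$. Also $\beta_m\ge1/100$. Consequently
\[
\|v_m-w\|+\|w-p_m\|+\|w-\bar p\|\lesssim\frac{\mu\Gamma}{M\lambda}.
\]
By \eqref{anchor} with $k=m$,
\[
\xi_m=\frac{v_m-w}{\mu}+\frac{24(h_0-\bar p)}{T_0}+\frac{24(\bar p-w)}{T_m},
\]
so $\|\xi_m\|\lesssim\Gamma/(M\lambda)$. Finally, $(\mu,\tau_m\theta)$ is admissible and $\tau_m\theta/\mu=\theta/(\sqrt M\lambda)\le\Gamma/(M\lambda)$. Lemma \ref{basic}.iv for $\xi_m\in\partial_2f(p_m,w)$, at the point $w$, completes the proof.
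\end{proof}

We can now state the main result. Let $x^\dagger=P_\Omega(x_0)$, and let $R$ be any upper bound for $\|x_0-x^\dagger\|$ and $\|y_0-x^\dagger\|$. If $y_0=P_C(x_0)$, one may take $R=\dist(x_0,\Omega)$. With $\mu_n=\lambda_nM_n^{-(1-\nu)/(2\nu)}$, put
\[
\Phi_n=M_n\lambda_n\,r_{\mu_n}(w_{n+1})+\|w_{n+1}-Sw_{n+1}\|+\lambda_n\,r_{\lambda_n}(z_{n+1})+l_n\|z_{n+1}-Sz_{n+1}\|.
\]

\begin{theorem}\label{main}
Let $f$ satisfy {\rm(A1)--(A3)}, let $S:C\to C$ be nonexpansive, and let $\Omega\neq\emptyset$. Then Algorithm \ref{alg} is well defined and has the following properties.
\begin{itemize}
\item[i.] There is a constant $K$, depending only on $\nu$, such that for every $N\ge1$,
\begin{equation}\label{master}
\sum_{n<N}\Phi_n^2\le K\Big(R^2+\sum_{n<N}M_n\theta_n^2\Big).
\end{equation}
\item[ii.] If $\sum_n\lambda_n^2=\infty$, $\theta_n/\lambda_n\to0$ and $M_n\theta_n^2\to0$, then $x_n$, $y_n$, $z_n$ and $w_n$ converge strongly to $x^\dagger$.
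\item[iii.] There is $\gamma\in(0,1]$, depending only on $\nu$, with the following property. Let $\eps,\delta>0$ be such that $\eta\le R$ in \eqref{counts}, and use the constant parameters
\[
M=(\eta/\hat\eps)^{\frac{2\nu}{1+\nu}},\qquad l=\lceil\eta/\delta\rceil,\qquad\theta=\gamma\eta/\sqrt M,\qquad\lambda=2\theta^{1-\nu}/(3c).
\]
Then the algorithm produces an $(\eps,\delta)$-solution within $O(N_f)$ programs and $O(N_S)$ evaluations of $S$. The implied constants depend only on $\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
We write $\rho_n=\|x_{n+1}-x_n\|$, $u_n=x_n-y_{n+1}$, $d_n=y_{n+1}-y_n$ and
\[
\Delta_n=\rho_n+\|u_n\|+\|d_n\|+\theta_n.
\]
The argument consists of five claims.

\smallskip\noindent\textbf{Claim 1.} $\Omega\subset C_n\cap Q_n$, $\dist(x_n,C_n^i)\le\rho_n$ for $i=1,2,3$, and $\sum_n\rho_n^2\le R^2$.

By Remark \ref{rem} and Lemmas \ref{basic}.ii and \ref{halpern}, each $C_n^i$ contains $\Omega$. We have $Q_0=H$. If $\Omega\subset Q_n$, then $x_{n+1}$ exists, and Lemma \ref{standard}.ii gives $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$. Since $x_{n+1}\in C_n$, the choice of $C_n$ gives the bound on the distances. For $z\in Q_n$,
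\begin{equation}\label{pyth}
\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.
\end{equation}
With $z=x^\dagger$ we get $\|x_n-x_0\|\le R$. With $z=x_{n+1}$ we see that $\|x_n-x_0\|$ is nondecreasing and that $\sum_n\rho_n^2\le R^2$.

\smallskip\noindent\textbf{Claim 2.} $\sum_{n<N}\Delta_n^2\lesssim R^2+\sum_{n<N}\theta_n^2$. If $\theta_n\to0$, then $\Delta_n\to0$.

Let $n\ge1$. From $\dist(x_n,C_n^2)\le\rho_n$ we obtain
\[
\lambda_nf(y_n,y_{n+1})+\|u_n\|^2\le\rho_n\|u_n\|.
\]
Apply \eqref{three} to $u_{n-1}/\lambda_{n-1}\in\partial_2f(y_{n-1},y_n)$ and use condition a:
\[
\lambda_nf(y_n,y_{n+1})\ge\ip{u_{n-1}}{d_n}-\tfrac1{10}\|u_{n-1}\|\|d_n\|-a\|d_{n-1}\|^2-b\|d_n\|^2-\theta_n^2.
\]
Since $u_{n-1}-d_n=x_{n-1}-y_{n+1}$, we also have
\[
2\ip{u_{n-1}}{d_n}\ge\|u_{n-1}\|^2+\|d_n\|^2-(\rho_{n-1}+\|u_n\|)^2.
\]
Define $U_n\ge0$ by $U_n^2=\frac12(\|u_{n-1}\|^2+\|u_n\|^2)$. The last three inequalities combine to
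\begin{align*}
U_n^2+a\|d_n\|^2-a\|d_{n-1}\|^2\le{}&\tfrac16\|d_n\|^2+\tfrac1{10}\|u_{n-1}\|\|d_n\|\\
&+(\rho_{n-1}+\rho_n)\|u_n\|+\tfrac12\rho_{n-1}^2+\theta_n^2.
\end{align*}
On the right, use $\|d_n\|\le\rho_{n-1}+2U_n$ and $\|u_{n-1}\|,\|u_n\|\le\sqrt2\,U_n$. The resulting coefficient of $U_n^2$ is $\frac23+\frac{\sqrt2}5<1$, so Young's inequality absorbs the terms linear in $U_n$. Put $\sigma_n=\rho_{n-1}^2+\rho_n^2+\theta_n^2$. As $\Delta_n^2\lesssim U_n^2+\sigma_n$, there are absolute constants $\kappa,K_0>0$ with
\begin{equation}\label{rec}
\kappa\Delta_n^2+a\|d_n\|^2\le a\|d_{n-1}\|^2+K_0\sigma_n.
\end{equation}

For $n=0$, let $t=\|y_1-x^\dagger\|$. Inequality \eqref{three} at $z=x^\dagger$ gives
\[
0\ge\lambda_0f(y_1,x^\dagger)\ge t^2-Rt-a(t+R)^2-bt^2-\theta_0^2.
\]
Hence $t\lesssim R+\theta_0$ and $\Delta_0\lesssim R+\theta_0$. Summing \eqref{rec} now proves the first assertion.

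If $\theta_n\to0$, then $\sigma_n\to0$. Since $\Delta_n\ge\|d_n\|$, \eqref{rec} implies $(a+\kappa)\|d_n\|^2\le a\|d_{n-1}\|^2+K_0\sigma_n$. So $d_n\to0$, and then $\Delta_n\to0$ by \eqref{rec}.

\smallskip\noindent\textbf{Claim 3.} Part i holds.

With $z=P_{C_n^3}(x_n)$ we have $\|z_{n+1}-y_{n+1}\|\le2\|y_{n+1}-z\|\le2\Delta_n$. Lemma \ref{halpern}, and Lemma \ref{basic}.iv for $u_n/\lambda_n\in\partial_2f(y_n,y_{n+1})$, then give
\begin{equation}\label{zbound}
\|z_{n+1}-x_n\|+l_n\|z_{n+1}-Sz_{n+1}\|+\lambda_nr_{\lambda_n}(z_{n+1})\lesssim\Delta_n.
\end{equation}
Lemma \ref{key} and Claim 1 give
\begin{equation}\label{wbound}
\|w_{n+1}-x_n\|+M_n\lambda_nr_{\mu_n}(w_{n+1})\lesssim\Delta_n+\sqrt{M_n}\,\theta_n.
\end{equation}
Also $\|w_{n+1}-Sw_{n+1}\|\le\|z_{n+1}-Sz_{n+1}\|+2\|w_{n+1}-z_{n+1}\|$. Thus $\Phi_n\lesssim\Delta_n+\sqrt{M_n}\,\theta_n$, and \eqref{master} follows from Claim 2.

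\smallskip\noindent\textbf{Claim 4.} Part ii holds.

By Claim 2, $\Delta_n\to0$ and $\sum_{n<N}\Delta_n^2=o(\sum_{n<N}\lambda_n^2)$. As $\{x_n\}$ is bounded, there is a subsequence along which $\Delta_n/\lambda_n\to0$ and $x_n\rightharpoonup p$ for some $p$. Along it, $y_{n+1}$ and $z_{n+1}$ also converge weakly to $p$. Hence $p\in C$, and $p\in F(S)$ by \eqref{zbound} and Lemma \ref{standard}.i.

Fix $z\in C$ and $t\in(0,1]$. Apply (A2) to $(y_n,y_{n+1},y_{n+1}+t(z-y_{n+1}))$, and use Lemma \ref{standard}.iii and convexity:
\[
f(y_{n+1},z)\ge\frac{\ip{u_n}{z-y_{n+1}}}{\lambda_n}-\frac{c_1}t\|d_n\|^{1+\nu}-c_2t^\nu\|z-y_{n+1}\|^{1+\nu}.
\]
Pass to the limit along the subsequence, and then let $t\to0$. This shows that $\liminf f(y_{n+1},z)\ge0$ along the subsequence. By (A1) and the weak lower semicontinuity of $f(z,\cdot)$, we get $f(z,p)\le0$. So $p\in\Omega$ by Lemma \ref{basic}.ii.

Therefore $\|x^\dagger-x_0\|\le\|p-x_0\|\le\lim_n\|x_n-x_0\|$, where the limit exists along the whole sequence. Now \eqref{pyth} with $z=x^\dagger$ gives $x_n\to x^\dagger$. The other three sequences follow, by $u_n\to0$, \eqref{zbound} and \eqref{wbound}.

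\smallskip\noindent\textbf{Claim 5.} Part iii holds.

Choose $\gamma\in(0,1]$ with $\frac32\sqrt{2K}\,\gamma^\nu\le1$. The stated parameters satisfy $M\theta^2=\gamma^2\eta^2$ and $\theta M^{-1/(2\nu)}=\gamma\hat\eps$. Hence
\[
\mu_n=\frac{2(\gamma\hat\eps)^{1-\nu}}{3c}\le\mu_\eps,\qquad
\frac{\gamma\eta}{M\lambda}=\frac{3c\,\theta^\nu}{2\sqrt M}=\frac32\gamma^\nu\eps.
\]
Let $N=\lceil R^2/(\gamma\eta)^2\rceil$. By \eqref{master}, some $n<N$ satisfies
\[
\Phi_n\le\sqrt{2K}\,\gamma\eta\le\min\{\eta,\,M\lambda\eps\}.
\]
If $\hat\eps\le\delta$, then $\eta=\delta$, and $w_{n+1}$ is an $(\eps,\delta)$-solution by Lemma \ref{basic}.iii. If $\hat\eps>\delta$, then $M=1$, $\lambda=\mu_n$ and $\eta/l\le\delta$, so $z_{n+1}$ is one.

By Lemma \ref{schedule}, an iteration uses at most $1+100M/\nu$ programs. It uses $l\le2\eta/\delta$ evaluations of $S$. It remains to note that $N\lesssim R^2/\eta^2$, that $MR^2/\eta^2=N_f$, and that $(\eta/\delta)R^2/\eta^2=N_S$.
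\end{proof}

Under the hypotheses of \cite{Hieu} the error term in \eqref{master} disappears.

\begin{corollary}\label{lip}
In Theorem \ref{main}, let $\nu=1$ and $\lambda_n=\lambda\le2/(3(c_1+c_2))$. For arbitrary $M_n$ and $l_n$, the sequences $x_n,y_n,z_n,w_n$ converge strongly to $P_\Omega(x_0)$, and $\sum_n\Phi_n^2\le KR^2$ with an absolute constant $K$.

In particular, let $M_n=2^n$ and $l_n=1$, and let $\hat w_N$ be the latest $w$-iterate available after $N$ programs. Then $\lambda r_\lambda(\hat w_N)\lesssim R/N$ and $r_\lambda(\hat w_N)=o(1/N)$, while $S$ has been evaluated only $O(\log N)$ times.
\end{corollary}
\begin{proof}
Take $\theta_n=0$ in parts i and ii. For $M_n=2^n$, iteration $n$ uses $1+100(2^n-1)$ programs. So if $\hat w_N=w_{n+1}$, then $M_n\le N\le400M_n$ and $N\lambda r_\lambda(\hat w_N)\le400\Phi_n$. Finally, $\Phi_n\le\sqrt KR$ and $\Phi_n\to0$.
\end{proof}

\begin{corollary}
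Let $A:C\to H$ be monotone with $\|A(x)-A(y)\|\le c\|x-y\|^\nu$, and suppose that its variational inequality has a solution in $F(S)$. Then Theorem \ref{main} applies to $f(x,y)=\ip{A(x)}{y-x}$, and each program amounts to one evaluation of $A$ on $C$ and one projection onto $C$.
\end{corollary}
\begin{proof}
Conditions (A1)--(A3) were checked in Section \ref{pre}. The minimizer in Lemma \ref{standard}.iii is $P_C(x-\lambda A(y))$.
\end{proof}

\begin{remark}
\begin{itemize}
\item The parameters in part iii do not involve $R$. The successful iterate is recognized at the price of one more program and one more evaluation of $S$ per iteration.
\item Parts ii and iii hold for one and the same run. For $\nu=1$ this is contained in Corollary \ref{lip}. For $\nu<1$, once the tolerances are met at iteration $n_0$, continue with $M_n=1$, $\theta_n=\theta\sqrt{5/(n-n_0+5)}$ and $\lambda_n=2\theta_n^{1-\nu}/(3c)$.
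\item For $\nu=1$, $\lambda=2/(3c)$ and $M_n=l_n=1$, which is the regime of \eqref{old}, estimate \eqref{master} gives $O(R^2/\min\{\hat\eps,\delta\}^2)$ for both counts. Part iii divides one of them by $\eta/\min\{\hat\eps,\delta\}$ and the other by the square of this ratio.
\end{itemize}
\end{remark}

\section{Worst-case examples}\label{examples}
Two examples show that both counts in Theorem \ref{main}.iii are optimal. In this section $H$ is infinite-dimensional, $C=H$ and $x_0=y_0=0$. A \emph{call to $f$} at a point $x$ returns the whole function $f(x,\cdot)$, so one call suffices for any program. A \emph{method} chooses its query points and its output as measurable functions of a random seed and of the earlier answers.

Both examples use one operator. Fix a unit vector $e_0$.

\begin{lemma}\label{hard}
Let $0<\rho\le4\sigma$, and let $N\ge0$ be an integer with $N+1\le R^2/(4\rho^2)$. For every method that evaluates an unknown operator at most $N$ times, there is $G:H\to H$ such that:
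\begin{itemize}
\item[i.] $\ip{G(x)-G(x')}{x-x'}\ge\frac12\|G(x)-G(x')\|^2$ and $\|G(x)\|\le\sqrt2\rho$ for all $x,x'$;
\item[ii.] $G(x^*)=0$ for some $x^*\perp e_0$ with $\|x^*\|\le R$;
\item[iii.] with probability at least $3/4$, the output $x$ has $|\ip x{e_0}|>\sigma$ or $\|G(x)\|\ge\rho^2/(16\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $n=N+1$ and $\alpha=\rho/(4\sigma)\le1$. Let $e_1,\dots,e_n$ be orthonormal vectors orthogonal to $e_0$, to be chosen later. Writing $t_+=\max\{t,0\}$, define the following functions of $x$ for $1\le i\le n$:
\begin{gather*}
\phi_i=\rho(2-i/n)-\ip x{e_i},\qquad \zeta=\big(\max_i\phi_i-\rho\big)_+,\\
\psi_0=0,\qquad\psi_i=\max\{\psi_{i-1},\phi_i-\zeta\},\qquad\chi_i=\psi_i-\psi_{i-1}.
\end{gather*}
Then $\chi_i\ge0$ and $\sum_i\chi_i=\psi_n=\min\{\rho,(\max_i\phi_i)_+\}$. Set
\[
g=P_{[-\rho,\rho]}\big(\alpha^2\ip x{e_0}+\alpha\psi_n\big),\qquad G(x)=g\,e_0-\sum_{i=1}^n\chi_ie_i.
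\]

i. Clearly $\|G(x)\|^2\le g^2+\psi_n^2\le2\rho^2$. Let $[u]=u(x)-u(x')$ for any function $u$. The functions $\chi_i$ and $\psi_i+\zeta-\phi_i$ are nonnegative and their product is zero, so $[\chi_i]\,[\psi_i+\zeta-\phi_i]\le0$. Both $\psi_n$ and $\zeta$ are nondecreasing functions of $\max_i\phi_i$, so $[\psi_n][\zeta]\ge0$. Therefore
\[
\sum_i[\chi_i][\phi_i]\ge\sum_i[\chi_i][\psi_i]=\tfrac12\sum_i[\chi_i]^2+\tfrac12[\psi_n]^2.
\]
The projection onto an interval is firmly nonexpansive, which gives
\[
[g]\ip{x-x'}{e_0}\ge\frac{[g]^2}{\alpha^2}-\frac{[g][\psi_n]}\alpha\ge\tfrac12[g]^2-\tfrac12[\psi_n]^2.
\]
The sum of these two inequalities is the required one.

ii. At $x^*=\sum_i\rho(2-i/n)e_i$ all the $\phi_i$ vanish, so $G(x^*)=0$. Also $\|x^*\|\le2\rho\sqrt n\le R$.

iii. Let $G_j$ be the operator built in the same way from $\phi_1,\dots,\phi_j$ alone. It does not involve $e_{j+1},\dots,e_n$. If $|\ip x{e_i}|\le\rho/(2n)$ for all $i\ge j$, then $\phi_i(x)\le\phi_j(x)$ for $i>j$, and hence $G(x)=G_j(x)$.

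We may assume that the method makes exactly $N$ queries. Consider the simulated run in which the $j$th query $x^j$ receives the answer $G_j(x^j)$, and let $x^n$ be its output. The random points $x^1,\dots,x^i$ are defined as soon as $e_1,\dots,e_{i-1}$ are fixed.

Take an infinite orthonormal sequence in $e_0^\perp$. By Bessel's inequality, the coordinates of $x^1,\dots,x^i$ along it tend to zero for every seed, and hence in probability. We can thus choose $e_i$, successively for $i=1,\dots,n$, as a new member of this sequence such that
\[
\mathbb P\Big(\max_{j\le i}|\ip{x^j}{e_i}|>\frac\rho{2n}\Big)\le\frac1{4n}.
\]
With probability at least $3/4$ none of these $n$ events occurs. In that case every simulated answer equals $G(x^j)$, so the simulated run is the true run. Moreover $\phi_n(x^n)\ge\rho/2$, so $\psi_n(x^n)\ge\rho/2$. If $|\ip{x^n}{e_0}|\le\sigma$, it follows that
\[
\|G(x^n)\|\ge g(x^n)\ge\min\{\rho,\ \alpha\rho/2-\alpha^2\sigma\}=\frac{\rho^2}{16\sigma}.\qedhere
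\]
\end{proof}

In both examples $\sigma=24^{1/\nu}\eta$ and $f(x,y)=\ip{A(x)}{y-x}$, so the equilibrium residual is $\|A(x)\|$.

\medskip\noindent\emph{Example 1 (a hard bifunction).} Define $\rho$ by $\rho^{1+\nu}=96\sigma\eps/c$. Then $\rho^{1+\nu}\le4\sigma^{1+\nu}$, so $\rho\le4\sigma$. Let
\[
A=\tfrac c3\rho^{\nu-1}G,\qquad Sx=x-\ip x{e_0}e_0.
\]
By Lemma \ref{hard}.i, $G$ is monotone and
\[
\|G(x)-G(x')\|\le3\min\{\|x-x'\|,\rho\}\le3\rho^{1-\nu}\|x-x'\|^\nu.
\]
So (A1)--(A3) hold with $c_1+c_2=c$, and $x^*\in\Omega$. Every $(\eps,\delta)$-solution satisfies
\begin{equation}\label{fail}
|\ip x{e_0}|\le\sigma\qquad\text{and}\qquad\|G(x)\|\le\rho^2/(32\sigma).
\end{equation}

\noindent\emph{Example 2 (a hard mapping).} Define $\rho$ by $\rho^2=32\sigma\delta$. Again $\rho\le4\sigma$. Let
\[
A(x)=\tfrac c2\operatorname{sign}(\ip x{e_0})\,|\ip x{e_0}|^\nu e_0,\qquad S=I-G.
\]
The operator $A$ is monotone and $\nu$-H\"older with constant $c$. The mapping $S$ is nonexpansive by Lemma \ref{hard}.i, and $x^*\in\Omega$. An $(\eps,\delta)$-solution has $|\ip x{e_0}|\le2^{1/\nu}\hat\eps$ and $\|G(x)\|\le\delta$, so it satisfies \eqref{fail} as well.

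\begin{theorem}\label{lower}
Fix $\nu\in(0,1]$ and $c,R,\eps,\delta>0$. Suppose that a method returns an $(\eps,\delta)$-solution with probability at least $1/2$ whenever $f$ satisfies {\rm(A1)--(A3)} with $c_1+c_2=c$, $S$ is nonexpansive, and $\dist(0,\Omega)\le R$.
\begin{itemize}
\item[i.] If it always makes at most $N$ calls to $f$, then $N_f\lesssim N+1$, however often it evaluates $S$.
\item[ii.] If it always evaluates $S$ at most $N$ times, then $N_S\lesssim N+1$, however often it calls $f$.
\end{itemize}
\end{theorem}
\begin{proof}
For part i use Example 1, where $S$ does not depend on $G$ and a call to $f$ is one evaluation of $G$. For part ii use Example 2, where $f$ does not depend on $G$ and an evaluation of $S$ is one evaluation of $G$. If $N+1\le R^2/(4\rho^2)$, then Lemma \ref{hard}.iii and \eqref{fail} give an instance on which the success probability is at most $1/4$. Hence $N+1>R^2/(4\rho^2)$. Up to factors depending only on $\nu$, the right side is $N_f$ in Example 1 and $N_S$ in Example 2.
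\end{proof}

Theorems \ref{main} and \ref{lower} together identify $N_f$ and $N_S$ as the exact dimension-free orders of complexity for all $\nu\in(0,1]$ and all tolerances with $\eta\le R$. The numerical constants in Procedure \ref{proc} were chosen to keep the proofs short. They have not been tuned, and the method has not been tested numerically.

\end{document}
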